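# When Is the Generalized Markov Chain Model a Random Utility Model? Sharp Thresholds for Dynamic Preferences and Choice Overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Markov chain model of Goutam, Goyal and Soret was designed to produce two effects that random utility maximization (RUM) excludes: dynamic preferences and choice overload. We ask for which values of its scale parameter $\alpha$ these effects occur, and whether they are different effects. For the generalized multinomial logit model they coincide. Both begin at an explicit threshold $\alpha^*>1$, and up to that threshold we construct a distribution over rankings that reproduces the model. For chains of higher rank they separate. Suppose that the rows of the chain agree within a factor $K$, and let $\kappa=\alpha(K^2+K+1)$. For any number of products, the model has no choice overload if $\kappa\le1$, and it is a RUM model if $\kappa\le1/4$. In between, the Block–Marschak inequalities of order $k$ hold if $\kappa\le 1/(4\cos^2\frac{\pi}{k+2})$. All these constants are optimal. The constant $1/4$ is also a computational threshold: under any larger bound on $\kappa$, recognizing dynamic preferences is NP-hard.

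*Key words*: choice overload, random utility, Markov chain, Block–Marschak inequalities, independence polynomial

## 1 Introduction

Most choice models used in assortment planning describe a population of customers with fixed preferences. Each customer ranks the products $N=\{1,\dots,n\}$ together with the no-purchase option $0$. When a set $S\subseteq N$ is offered, she takes her best alternative in $S_+=S\cup\{0\}$, so that
$$\pi(l,S)=\Pr[\,l\text{ is ranked first in }S_+\,].$$
These are the RUM models [3]. They include the multinomial logit (MNL) model and, by a theorem of Berbeglia [1], the Markov chain model of Blanchet, Gallego and Goyal [2].

Goutam, Goyal and Soret [11] extend the Markov chain model in order to leave this class. Their customer may pass over an offered product, and does so more often when similar products are offered. A parameter $\alpha\ge0$ controls the strength of this effect. Their model has two aims. One is *dynamic preferences*: no single distribution over rankings explains the choices from all assortments. The other is *choice overload*: a larger assortment may sell less. They exhibit overload in examples, and then study estimation and optimization.

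That the customer's procedure depends on the assortment does not imply that her choice probabilities lie outside RUM, since a different procedure might generate the same probabilities. We therefore ask: **when does the model actually have dynamic preferences, and can it have them without choice overload?**

To our knowledge, the only earlier positive result is the case $\alpha=0$ in [1]. Compatibility with utility maximization has been studied for other parametric families, notably nested logit [4]. Block and Marschak [3] and Falmagne [8] characterize RUM by exponentially many inequalities, and those of first order are known not to suffice in general [12]. Dean, Ravindran and Stoye [7] use RUM restrictions to sharpen empirical tests of overload. Caliari and Petri [5] relate overload to regularity in threshold Luce models. Testing RUM on tabulated data from a given collection of menus is NP-hard; see Chang, Saito and Zhu [6]. These results do not locate the boundary of RUM inside the model of [11].

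### 1.1 Our Contributions

**Generalized Multinomial Logit Model.** In rank one we answer the question for every instance. The model is a RUM model if and only if it has no choice overload. A single comparison decides this: remove the least attractive product from the full assortment and see whether sales rise (Theorem 4.1).

**Chains of Arbitrary Rank.** We prove a hierarchy of thresholds that do not depend on $n$ (Theorem 5.1). With $K$ and $\kappa$ as defined in Section 2, they are as follows.

| Property | Guaranteed when |
|---|---|
| Regularity, hence no choice overload | $\kappa\le1$ |
| Submodular purchase probability | $\kappa\le1/2$ |
| Block–Marschak inequalities up to order $k$ | $\kappa\le c_k:=1/(4\cos^2\frac{\pi}{k+2})$ |
| RUM | $\kappa\le1/4$ |

Each constant is optimal already in rank two (Theorem 5.4). Thus, for large $K$, dynamic preferences can appear at a quarter of the $\alpha$ needed for overload. As $K$ decreases to $1$, the worst-case RUM threshold for $\alpha$ tends to its rank-one value $1$ (Theorem 5.2).

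**Recognizing Dynamic Preferences.** For every $\kappa_0>1/4$, it is NP-hard to decide whether an instance with $\kappa\le\kappa_0$ has dynamic preferences, even if it is known to have no overload (Theorem 6.1).

The numbers $c_k$ are Shearer's thresholds for the Lovász local lemma on a path [13, 14], and our main induction adapts the ratio argument used for that lemma. Galanis, Goldberg and Štefankovič [10] found a computational transition at Shearer's threshold for a different problem, that of approximating the independence polynomial. Our reduction does not use theirs.

**Outline.** Section 2 gives the definitions, and Section 3 derives a recursion for the Block–Marschak differences. Section 4 treats rank one, Section 5 arbitrary rank, and Section 6 hardness. Section 7 concludes, and Section 8 contains the proofs.

## 2 Generalized Markov Chain Model and Random Utility

### 2.1 Customer Behavior

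An instance consists of $\alpha\ge0$, an arrival distribution $\lambda$ on $N_+$, and transition probabilities $\rho_{ij}$ for $i\in N$, $j\in N_+$. We assume that $Q=(\rho_{ij})_{i,j\in N}$ has spectral radius less than one. At each visit to a product $i$, the customer buys it with probability
$$\mu(i,S)=\mathbf 1_{i\in S}\exp\Big(-\alpha\sum_{j\in S_+}\rho_{ij}\Big).$$
Otherwise she moves to $j$ with probability $\rho_{ij}$. On reaching $0$ she leaves. We write $\pi(l,S)$ for the probability of outcome $l\in S_+$. It is convenient to add a starting state $*$ with $\rho_{*j}=\lambda_j$.

The *heterogeneity* of the instance is the least $K\ge1$ such that
$$\rho_{ij}\le K\rho_{i'j}\quad(i,i'\in N,\ j\in N_+),\qquad \rho_{ij}\le K\lambda_j\quad(i,j\in N).$$
We consider instances with finite $K$, and set
$$\kappa=\alpha(K^2+K+1).$$
For example, in the feature based formulation of [11, Section 7], if all exponents lie in $[-D,D]$, then $K\le e^{4D}$ for any number of products.

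### 2.2 Dynamic Preferences and Choice Overload

An instance has *dynamic preferences* if it is not a RUM model. It has *choice overload* if $\pi(0,S)<\pi(0,T)$ for some $S\subset T$. For disjoint $S,U\subseteq N$ and $l\in S_+$, define
$$\Delta_U(l,S)=\sum_{T\subseteq U}(-1)^{|T|}\pi(l,S\cup T).$$
We call the instance *$k$-monotone* if all these differences with $|U|\le k$ are nonnegative. The case $k=1$ is regularity, which excludes overload. The case $k=2$ makes the purchase probability $1-\pi(0,S)$ submodular as well.

The Block–Marschak polynomials are $q(l,U)=\Delta_U(l,N\setminus U)$, for $l\in N_+\setminus U$. We use Falmagne's theorem [8] in the following form.

**Lemma 2.1.** *The following are equivalent: the instance is a RUM model; it is $n$-monotone; all $q(l,U)$ are nonnegative.*

Since $0$ is always available here, we recall the proof in Section 8.1.

## 3 Computation of the Block–Marschak Differences

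We interpolate between assortments. Let $a_{ij}=\alpha\rho_{ij}$, and for $y\in[0,1]^N$ let
$$m_i=\exp\Big(-\alpha+\sum_{j\in N}a_{ij}y_j\Big)\in[e^{-\alpha},1],\qquad \mu_i=(1-y_i)m_i.$$
If $y$ is the indicator of $N\setminus S$, then $\mu_i=\mu(i,S)$.

For $s\in N\cup\{*\}$ and $l\in N_+$, let $G_{sl}$ be the expected number of visits to $l$ after leaving $s$, when the stopping probabilities are $\mu_i$. These are smooth functions of $y$, determined by
$$G_{sl}=\rho_{sl}+\sum_{i\in N}\rho_{si}(1-\mu_i)G_{il}.\tag{1}$$
The choice probabilities are interpolated by $\pi_0=G_{*0}$ and $\pi_l=m_lG_{*l}$ for $l\in N$. Writing $\partial_U=\prod_{j\in U}\partial/\partial y_j$, we have
$$\Delta_U(l,S)=\int_{[0,1]^U}\partial_U\pi_l\;dy_U,\tag{2}$$
where $y=0$ on $S$ and $y=1$ outside $S\cup U$.

Fix $l$ and put $h_U(s)=\partial_UG_{sl}$. We abbreviate $a_i^T=\prod_{j\in T}a_{ij}$, and similarly for other vectors. We write $U-j$ for $U\setminus\{j\}$. Then
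$$\partial_U\pi_l=h_U(*)\ \ (l=0),\qquad \partial_U\pi_l=m_l\sum_{T\subseteq U}a_l^T\,h_{U\setminus T}(*)\ \ (l\in N).\tag{3}$$
Hence $k$-monotonicity follows if $h_U\ge0$ for all $l$, all $y$ and all $|U|\le k$.

**Lemma 3.1.** *Let $g_U(i)=\sum_{T\subseteq U}a_i^Th_{U\setminus T}(i)$. For $U\ne\emptyset$ we have $h_U=P_U-M_U$, where*
$$P_U(s)=\sum_{j\in U}G_{sj}\,m_j\,g_{U-j}(j),\qquad M_U(s)=\sum_{i\in N}G_{si}\,\mu_i\sum_{\emptyset\ne T\subseteq U}a_i^T\,h_{U\setminus T}(i).$$

We also set $P_\emptyset=h_\emptyset$ and $M_\emptyset=0$. The two terms are the two effects of removing a product. Customers who reach it must continue, while customers elsewhere become more willing to stop. The next lemma lets us compare these effects.

**Lemma 3.2.** *For $j\in N$, let $v_j=\max_{i\in N}\rho_{ij}/K$. For $s\in N\cup\{*\}$, $i,i',j\in N$ and $l\in N_+$:*

1. *$a_{ij}\le\alpha Kv_j$ and $G_{sj}\ge\rho_{sj}\ge v_j$;*
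2. *$G_{il}\le KG_{i'l}$;*
3. *$\sum_{i\in N}G_{si}\mu_i\le1$;*
4. *$v_j\sum_{i\in N}G_{si}\le G_{sj}$.*

Both lemmas are proved in Section 8.2.

## 4 Generalized Multinomial Logit Model

Suppose that $\rho_{ij}=\lambda_j=v_j>0$ for all $i\in N$ and $j\in N_+$, so that $K=1$. Let $V(S)=\sum_{j\in S}v_j$ and $V=V(N)=1-v_0$. By [11, Lemma 4.1],
$$\pi(i,S)=\frac{v_i}{V(S)+v_0e^{\alpha(v_0+V(S))}},\qquad i\in S.\tag{4}$$

### 4.1 The Exact Threshold

**Theorem 4.1.** *Let $n\ge2$ and $\alpha>0$, and let product $1$ have the smallest attraction $v_1$ among the products. The following are equivalent.*

1. *The model is a RUM model.*
2. *The model has no choice overload.*
3. *$\pi(0,N\setminus\{1\})\ge\pi(0,N)$.*
4. *$\displaystyle\alpha\le\alpha^*:=\frac1{v_1}\ln\frac{V}{V-v_1}$.*

*Moreover $\alpha^*>1/(1-v_0)>1$. For $\alpha\le\alpha^*$, Algorithm 1 samples a ranking whose choice probabilities are (4).*

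The proof is in Section 8.3. The algorithm uses $b_j=e^{\alpha v_j}-1$ and $\omega(U)=\sum_{j\in U}v_j/b_j$.

> **Algorithm 1: A random ranking for the Generalized MNL model**
>
> 1. With probability $v_0e^\alpha/(V+v_0e^\alpha)$, go to Step 4.
> 2. Start a new round by listing one product, chosen to be $i$ with probability $v_i/V$.
> 3. Let $U$ be the set listed in the current round. For each $i\in N\setminus U$, with probability $v_i/\omega(U)$ the next product listed is $i$, and Step 3 is repeated. With the remaining probability, end the round and go to Step 1.
> 4. Rank the listed products in order of first appearance, then $0$, then the other products.

### 4.2 Example

**Example (Homogeneous Graph).** If $v_j=1/(n+1)$ for all $j\in N_+$, then $\alpha^*=(n+1)\ln\frac n{n-1}$, which tends to $1$ as $n$ grows. Figure 2 of [11] shows this model with $n=15$, where $\alpha^*\approx1.104$. Its curve for $\alpha=1$ therefore comes from a RUM model, and its curves for $\alpha=2$ and $\alpha=10$ do not.

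The threshold is much higher when purchases are rare. If $v_0\ge0.95$, the model is a RUM model for every $\alpha\le20$.

## 5 Generalized Markov Chain Model with Arbitrary Rank

### 5.1 Sufficient Conditions

Recall that $c_k=1/(4\cos^2\frac\pi{k+2})$. Thus $c_1=1$, $c_2=1/2$, and $c_k$ decreases to $1/4$. Set $c_0=\infty$.

**Theorem 5.1.** *Every instance with $\kappa\le c_k$ is $k$-monotone. In particular, every instance with $\kappa\le1/4$ is a RUM model.*

The constants come from the independence polynomial of a path,
$$I_r(c)=\sum_J(-c)^{|J|},$$
where $J$ ranges over the subsets of $\{1,\dots,r\}$ with no two consecutive elements. It satisfies $I_{-1}=I_0=1$ and $I_r=I_{r-1}-cI_{r-2}$. For $c=1/(4\cos^2\phi)$ with $0<\phi<\pi/2$, this recurrence gives
$$I_r(c)=\frac{\sin((r+2)\phi)}{(2\cos\phi)^{r+1}\sin\phi}.$$
Consequently,
$$c_k\le c<c_{k-1}\ \Longrightarrow\ I_0(c),\dots,I_{k-1}(c)>0\ \text{ and }\ I_k(c)\le0,\tag{5}$$
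with $I_k(c)=0$ exactly when $c=c_k$. The proof in Section 8.4 shows that $h_U$ is at least $I_r(c_k)/I_{r-1}(c_k)$ times $P_U$ when $|U|=r\le k$.

Near rank one, a different estimate does better.

**Theorem 5.2.** *For every $\bar\alpha\in(0,1)$ there is $\bar K>1$, independent of $n$, such that every instance with $\alpha\le\bar\alpha$ and $K\le\bar K$ is a RUM model.*

The proof is in Section 8.5.

### 5.2 Sharpness

**Example (Noisy Star Graph).** We modify the star graph of [11]. The products are a center $z$ and a set $B$ of $n-1$ leaves. Let $u=1/(n+1)$. Choose weights $w_{ij}\in[1,\Lambda]$ for $i,j\in B$, and put $w_{sj}=1$ if $s=*$ or $j\in\{0,z\}$. Given $c>0$ and $0<\epsilon\le\min\{u,1/\Lambda\}$, let
$$\alpha=c\epsilon^2,\qquad \rho_{zj}=u\quad(j\in N_+),\qquad \rho_{sj}=\epsilon u\,w_{sj}\quad(s\in B\cup\{*\},\ j\in B\cup\{0\}).$$
The remaining probability in each row $s\ne z$ goes to $z$. The entries of column $z$ lie in $[u,1]$, and all other entries lie in $[\epsilon u,u]$. Hence
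$$K\le1/\epsilon,\qquad\kappa\le c(1+\epsilon+\epsilon^2).\tag{6}$$

For $U\subseteq B$ with $|U|=r$ and $l\in N_+\setminus U$, define
$$Z(l,U)=\sum_{(j_1,\dots,j_r)}\ \sum_J\ (-c)^{|J|}\prod_{\substack{0\le t\le r\\ t,\,t+1\notin J}}w_{j_tj_{t+1}}.\tag{7}$$
The outer sum is over orderings of $U$, with $j_0=*$ and $j_{r+1}=l$. The inner sum is over sets $J\subseteq\{1,\dots,r\}$ with no two consecutive elements, subject to $r\notin J$ if $l=z$.

**Lemma 5.3.** *Let $\eta=1$ if $l=z$, and $\eta=\epsilon u$ otherwise. As $\epsilon\downarrow0$ with the other parameters fixed,*
$$q(l,U)=\eta\,(\epsilon u)^r\big(Z(l,U)+o(1)\big).$$

The proof is in Section 8.6.

**Theorem 5.4.** *For every $k\ge1$ and $\kappa_0>c_k$, there is an instance with $k+1$ products, a transition matrix of rank two and $\kappa\le\kappa_0$, such that $q(0,U)<0$ for a set $U$ of size $k$. The instance can be taken to be $(k-1)$-monotone.*

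*Proof.* Take the noisy star with $k$ leaves, unit weights and $c_k<c<\min\{\kappa_0,c_{k-1}\}$. It has two distinct rows. By (5), $Z(0,B)=k!\,I_k(c)<0$. For all small $\epsilon$, Lemma 5.3 gives $q(0,B)<0$, and (6) gives $\kappa\le\min\{\kappa_0,c_{k-1}\}$. The last assertion follows from Theorem 5.1. $\square$

So three products already suffice for dynamic preferences without overload. To summarize, let $\alpha_{\rm RUM}(K)$ be the supremum of those $a$ for which all instances with heterogeneity at most $K$ and $\alpha\le a$ are RUM models. The results above give
$$\lim_{K\downarrow1}\alpha_{\rm RUM}(K)=1,\qquad\lim_{K\to\infty}K^2\alpha_{\rm RUM}(K)=\frac14.$$
For the corresponding threshold for choice overload, both limits equal $1$.

## 6 NP-Hardness of Recognizing Dynamic Preferences

In rank one a single inequality decides whether there are dynamic preferences, and for $\kappa\le1/4$ there never are any. Immediately above $1/4$ the question becomes intractable.

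**Theorem 6.1.** *Fix $\kappa_0>1/4$. Given rational $\alpha,\lambda,\rho$ with $\kappa\le\kappa_0$, it is NP-hard to decide whether the instance has dynamic preferences. This holds even for instances without choice overload.*

The reduction, in Section 8.7, encodes Independent Set in the weights of the noisy star. The values of $K$ and $1/\alpha$ that it produces have polynomial encoding length but exponential size.

## 7 Conclusion

The generalized Markov chain model stays inside RUM for a range of $\alpha$ that does not shrink with the number of products. In rank one, it leaves RUM exactly when choice overload begins. In higher rank, the Block–Marschak inequalities can fail one order at a time, starting with high orders just above $\kappa=1/4$ and reaching regularity just above $\kappa=1$.

We have determined $\alpha_{\rm RUM}(K)$ asymptotically at both ends of its range, but not its exact value in between. We also leave open whether recognition remains hard for a fixed $K$.

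## 8 Proofs of the Lemmas and Theorems

### 8.1 Proof of Lemma 2.1

In a RUM model, inclusion–exclusion shows that $\Delta_U(l,S)$ is the probability that $l$ is best in $S_+$ and is ranked below every element of $U$. So RUM implies $n$-monotonicity, which implies $q\ge0$.

For the converse we follow Fiorini [9]. Möbius inversion gives
$$\pi(l,N\setminus T)=\sum_{U\subseteq T}q(l,U),\qquad l\in N_+\setminus T.\tag{8}$$
Form a network on the subsets of $N$. For $l\in N_+\setminus U$, send flow $q(l,U)$ along an arc labeled $l$ from $U$ to $U\cup\{l\}$, or to a sink if $l=0$. By (8), one unit leaves the family of subsets of any $T$, and nothing enters it. By inversion, the net outflow is $1$ at $\emptyset$ and $0$ at every other subset.

Decompose this acyclic unit flow into a distribution over paths. Each path spells a list ending in $0$, which we complete to a ranking. Its first element outside $T$ is $l$ with the probability on the right of (8). $\square$

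### 8.2 Proofs of Lemmas 3.1 and 3.2

For $T\ne\emptyset$ we have $\partial_T\mu_i=\mu_ia_i^T-\mathbf 1_{i\in T}\,m_ia_i^{T-i}$. Applying $\partial_U$ to (1) gives
$$h_U(s)=\sum_{i\in N}\rho_{si}f_i+\sum_{i\in N}\rho_{si}(1-\mu_i)h_U(i),$$
where
$$f_i=\mathbf 1_{i\in U}\,m_i\,g_{U-i}(i)-\mu_i\sum_{\emptyset\ne T\subseteq U}a_i^Th_{U\setminus T}(i).$$
This system has a unique solution, and by (1) it is $h_U(s)=\sum_iG_{si}f_i$. This proves Lemma 3.1.

In Lemma 3.2, parts 1 and 2 follow from the definition of $K$ and a termwise comparison in (1). The sum in part 3 is the probability of a purchase after leaving $s$. For part 4, condition on the last transition:
$$G_{sl}=\rho_{sl}+\sum_{i\in N}G_{si}(1-\mu_i)\rho_{il}.$$
Let $\tau=1+\sum_iG_{si}(1-\mu_i)$. Taking $l=j$ gives $G_{sj}\ge v_j\tau$, and summing over $l\in N_+$ gives $\sum_lG_{sl}=\tau$. $\square$

### 8.3 Proof of Theorem 4.1

Let $E(S)=e^{\alpha V(N\setminus S)}$. Then (4) becomes
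$$\pi(i,S)=\frac{v_iE(S)}{V(S)E(S)+v_0e^\alpha}.\tag{9}$$
Clearly condition 1 implies condition 2, which implies condition 3. By (9), condition 3 says that $(V-v_1)e^{\alpha v_1}\le V$, which is condition 4. The function
$$x\mapsto\frac1x\ln\frac V{V-x}=\sum_{d\ge1}\frac{x^{d-1}}{d\,V^d}$$
is increasing on $(0,V)$ and exceeds $1/V$. In particular $\alpha^*>1/V$.

Now assume condition 4. By this monotonicity, $(V-v_j)e^{\alpha v_j}\le V$ for every $j\in N$. Equivalently, $v_j/b_j\ge V-v_j$. Hence $\omega(U)\ge V(N\setminus U)$ for every nonempty $U$, and Step 3 of Algorithm 1 is well defined.

We claim that a round begins with the elements of $U$ in some order, followed by a given $i\notin U$, with probability $v_ib^U/V$. For $U=\emptyset$ this is Step 2. For nonempty $U$, induction shows that the round begins with the elements of $U$ with probability
$$\sum_{j\in U}\frac{v_jb^{U-j}}V=\frac{b^U\omega(U)}V.$$
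Multiplying by $v_i/\omega(U)$ proves the claim.

A round therefore meets $S$, and does so first at $i\in S$, with probability
$$\frac{v_i}V\sum_{U\subseteq N\setminus S}b^U=\frac{v_i}V\prod_{j\in N\setminus S}(1+b_j)=\frac{v_iE(S)}V.$$
The successive passes that start at Step 1 are independent. Each yields $i\in S$ with probability $v_iE(S)/(V+v_0e^\alpha)$, yields $0$ with probability $v_0e^\alpha/(V+v_0e^\alpha)$, and otherwise yields no element of $S_+$. The first element of $S_+$ in the ranking thus has distribution (9). $\square$

### 8.4 Proof of Theorem 5.1

Let $c=c_k\le1$. Since $\kappa\le c$, we have $\alpha\le1/3$ and
$$\alpha e^\alpha\le\frac\alpha{1-\alpha}\le\frac c{K^2+K+1-c}\le\frac c{K(K+1)}.$$
As $\ln(1+1/K)\ge1/(K+1)$, it follows that
$$\alpha e^\alpha K\le c\ln(1+1/K).\tag{10}$$
Put $\theta_r=I_r(c)/I_{r-1}(c)$ for $0\le r\le k$. Then $\theta_0=1$ and $\theta_r=1-c/\theta_{r-1}$. By (5) and the monotonicity of $x\mapsto1-c/x$,
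$$1=\theta_0>\theta_1>\dots>\theta_k=0.$$

Fix $l$ and $y$. We prove by induction on $r=|U|\le k$ that
$$P_U(s)\ge0\quad\text{and}\quad\theta_rP_U(s)\le h_U(s)\le P_U(s)\qquad\text{for all }s\in N\cup\{*\}.\tag{11}$$
The case $r=0$ is immediate. Let $r\ge1$ and $\theta=\theta_{r-1}$. Note that $c\le\theta$, because $\theta_r\ge0$. Every proper subset $W$ of $U$ satisfies $0\le\theta P_W\le h_W\le P_W$. In particular, $P_U$ and $M_U$ are nonnegative.

For $W\subseteq U$, let $p_W=\min_{i\in N}P_W(i)$. Since $P_W$ is a nonnegative combination of columns of $G$, Lemma 3.2(2) gives
$$h_W(i)\le P_W(i)\le Kp_W\qquad(W\subsetneq U,\ i\in N).\tag{12}$$

*Lower bound on $P_U$.* Let $W\subseteq U$ be nonempty. For $j\in W$ we have $g_{W-j}(j)\ge h_{W-j}(j)\ge\theta p_{W-j}$. Together with $G_{sj}\ge v_j$ and $m_j\ge e^{-\alpha}$, this gives
$$P_W(s)\ge\theta e^{-\alpha}\sum_{j\in W}v_j\,p_{W-j}\qquad\text{for all }s.$$
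The same bound holds for $p_W$, so we may iterate it. A set of $d$ elements can be removed in $d!$ orders, and hence
$$P_U(s)\ge(\theta e^{-\alpha})^d\,d!\sum_{T\subseteq U,\ |T|=d}v^Tp_{U\setminus T}\qquad(1\le d\le r).\tag{13}$$

*Upper bound on $M_U$.* By parts 1 and 3 of Lemma 3.2, followed by (12) and (13),
$$M_U(s)\le K\sum_{d=1}^r(\alpha K)^d\sum_{T\subseteq U,\ |T|=d}v^Tp_{U\setminus T}\le K\Big(\exp\big(\alpha e^\alpha K/\theta\big)-1\Big)P_U(s).$$
By (10) and Bernoulli's inequality with exponent $c/\theta\le1$, the factor multiplying $P_U(s)$ is at most
$$K\big((1+1/K)^{c/\theta}-1\big)\le c/\theta.$$
Thus $h_U\ge(1-c/\theta)P_U=\theta_rP_U$, which proves (11).

By (2) and (3), the instance is $k$-monotone. If $\kappa\le1/4$, take $k=n$ and apply Lemma 2.1. $\square$

### 8.5 Proof of Theorem 5.2

Define
$$\theta=\frac{1-\bar\alpha}2,\qquad L_0=\frac1K+\frac{K-1/K}\theta,\qquad\nu=\frac{eL_0}\theta,\qquad L=L_0e^{\nu(K-1)}.$$
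As $K\downarrow1$ we have $L\to1$. Choose $\bar K>1$ so that $\bar\alpha K^2L\le1-\theta$ for all $K\le\bar K$. For $i,j\in N$,
$$\ln(m_i/m_j)=\alpha\sum_{x\in N}(\rho_{ix}-\rho_{jx})y_x\le1-1/K\le\ln K,$$
so $\mu_i\le Km_j$.

Fix $l$ and $y$. We prove the following statements, in this order, by induction on $|U|$:

- (A) $P_U\ge0$ and $0\le M_U\le(1-\theta)P_U$ on $N\cup\{*\}$.
- (B) $h_U(i)\le L_0h_U(j)$ for all $i,j\in N$.
- (C) $g_U(i)\le Lg_U(j)$ for all $i,j\in N$.

Statement (A) gives $h_U\ge\theta P_U\ge0$, and hence the theorem.

*Proof of (A).* This is trivial for $U=\emptyset$. Otherwise $P_U,M_U\ge0$ by induction. Also
$$\sum_{\emptyset\ne T\subseteq U}a_i^Th_{U\setminus T}(i)\le\sum_{j\in U}a_{ij}\,g_{U-j}(i)\le\alpha KL\sum_{j\in U}v_j\,g_{U-j}(j).$$
The first inequality holds because the middle sum counts each term $|T|$ times, and the second uses (C) for smaller sets. Now $\mu_i\le Km_j$ and Lemma 3.2(4) give $M_U\le\alpha K^2L\,P_U\le(1-\theta)P_U$.

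*Proof of (B).* Both $P_U$ and $M_U$ are nonnegative combinations of columns of $G$. By Lemma 3.2(2) and (A),
$$h_U(i)\le KP_U(j)-\frac{M_U(j)}K=\frac{h_U(j)}K+\Big(K-\frac1K\Big)P_U(j)\le L_0h_U(j).$$

*Proof of (C).* For nonempty $W\subseteq U$, statements (A) and (B) and the bound $\alpha\le1$ give
$$h_W(j)\ge\theta P_W(j)\ge\frac\theta e\sum_{x\in W}\rho_{jx}\,h_{W-x}(x)\ge\frac1\nu\sum_{x\in W}a_{jx}\,h_{W-x}(j).$$
Consider the polynomial $f(t)=\sum_{T\subseteq U}t^{|T|}a_j^Th_{U\setminus T}(j)$. For $t\ge0$, the last inequality yields
$$f'(t)=\sum_{T\subsetneq U}t^{|T|}a_j^T\sum_{x\in U\setminus T}a_{jx}\,h_{(U\setminus T)-x}(j)\le\nu f(t).$$
Hence $f(K)\le e^{\nu(K-1)}f(1)$. Since $a_i^T\le K^{|T|}a_j^T$, we conclude that
$$g_U(i)\le L_0f(K)\le Lf(1)=Lg_U(j).\qquad\square$$

### 8.6 Proof of Lemma 5.3

The integral (2) for $q(l,U)$ is over points with $y_z=0$. All estimates below are uniform over such points. We have $m_i=1+O(\epsilon^2)$ for all $i$, and $1-\mu_z=O(\epsilon^2)$.

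From any state, the walk ends within two transitions with probability at least $u^2$, so $G$ is bounded. For $s\ne z$ and $j\in B\cup\{0\}$, equation (1) first gives $G_{sj}=O(\epsilon)$. Substituting this back into (1), we obtain
$$G_{sj}=\epsilon u\,w_{sj}+O(\epsilon^2),\qquad G_{sz}=1+O(\epsilon),\qquad G_{zj}=u+O(\epsilon).\tag{14}$$

For $s\ne z$, define $A_\emptyset(s)=w_{sl}$ and $C_\emptyset=\mathbf 1_{l\ne z}$. For nonempty $U\subseteq B$, define
$$A_U(s)=\sum_{j\in U}\big(w_{sj}A_{U-j}(j)-c\,C_{U-j}\big),\qquad C_U=\sum_{j\in U}A_{U-j}(j).\tag{15}$$
We claim, by induction on $r=|U|$, that
$$h_U(s)=\eta(\epsilon u)^r\big(A_U(s)+o(1)\big)\quad(s\ne z),\qquad\epsilon\,h_U(z)=\eta(\epsilon u)^r\big(C_U+o(1)\big).\tag{16}$$
For $r=0$ this follows from (14) and the boundedness of $G_{zz}$. Let $r\ge1$.

For leaves $i,j$ we have $a_{ij}=O(\epsilon^3)$. So only the term $T=\emptyset$ contributes to the leading order of $g_{U-j}(j)$. By (14),
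$$P_U(s)=\eta(\epsilon u)^r\Big(\sum_{j\in U}w_{sj}A_{U-j}(j)+o(1)\Big)\quad(s\ne z),\qquad\epsilon P_U(z)=\eta(\epsilon u)^r\big(C_U+o(1)\big).$$

In $M_U$, a term with $i\in B$ and $|T|=d$ is $O(\eta\epsilon^{r+2d})$. Since $a_{zj}=c\epsilon^2u$, a term with $i=z$ and $|T|=d$ is $O(\eta\epsilon^{r+d-1})$. Hence $\epsilon M_U(z)=o(\eta\epsilon^r)$. For $s\ne z$, only $i=z$ and $d=1$ contribute to leading order, and
$$M_U(s)=\eta(\epsilon u)^r\Big(c\sum_{j\in U}C_{U-j}+o(1)\Big).$$
This proves (16).

Unrolling (15) removes the elements of $U$ in some order $j_1,\dots,j_r$. Let $J$ be the set of steps at which the term $-cC$ is chosen. Such a step $t$ omits the two weights involving $j_t$, and the next step cannot be of the same kind. If $l=z$, then $C_\emptyset=0$ excludes $r\in J$. Therefore $A_U(*)=Z(l,U)$.

Finally, $a_{lj}=O(\epsilon^2)$ for $l\in N$, so the terms with $T\ne\emptyset$ in (3) are of higher order. Integrating in (2) proves the lemma. $\square$

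### 8.7 Proof of Theorem 6.1

We are given a graph $H$ on a vertex set $B$ and an integer $k\le|B|$, and must decide whether $H$ has an independent set of size $k$. By adding isolated vertices and increasing $k$ accordingly, we may assume that $k\ge2$ and $c_{k-1}\le\kappa_0$.

Since $c_{k-1}-c_k=\Omega(k^{-3})$, we can find a rational $c$ in the middle third of $(c_k,c_{k-1})$ with denominator $D=O(k^3)$. Note that $c<1$. Take the noisy star with leaves $B$, so that $n=|B|+1$. Put
$$w_{ij}=\Lambda:=2\,n!\,(2D)^n\quad\text{if }ij\text{ is an edge of }H,\qquad w_{ij}=1\quad\text{otherwise}.$$
We first find the signs of the Block–Marschak polynomials as $\epsilon\downarrow0$, and then choose $\epsilon$.

**If $H$ has an independent set $U$ of size $k$.** By (5), $Z(0,U)=k!\,I_k(c)<0$. This number is a multiple of $D^{-n}$, so it is at most $-D^{-n}$.

**If $H$ has no such set.** First let $U\subseteq B$ and $l\in N_+\setminus U$. Regard (7) as a polynomial in $\Lambda$. Its coefficients are multiples of $D^{-n}$, and their absolute values sum to at most $n!\,2^n$. We show that its leading coefficient is positive.

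In an ordering $j_0,\dots,j_{r+1}$, call the link $(j_t,j_{t+1})$ *heavy* if it is an edge of $H$. Call a position $t\in\{1,\dots,r\}$ *free* if neither link at $t$ is heavy, except that position $r$ is never free when $l=z$. Let $d$ be the largest number of heavy links in any ordering of $U$. No term of (7) has degree above $d$. The terms of degree $d$ are those in which the ordering has $d$ heavy links and $J$ consists of free positions.

In such an ordering, the leaves at free positions form an independent set of $H$. Indeed, if two of them were adjacent, moving both to positions $1$ and $2$ would preserve every heavy link and create another. So every maximal run of free positions has length at most $k-1$.

The sum over $J$ factors over these runs, and a run of length $x$ contributes $I_x(c)$, which is positive by (5). The coefficient of $\Lambda^d$ is therefore positive, and so at least $D^{-n}$. Our choice of $\Lambda$ now gives $Z(l,U)>0$, and hence $Z(l,U)\ge D^{-n}$.

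Next let $z\in U$. At $\epsilon=0$, the customer buys $z$ if it is offered, and otherwise chooses uniformly from $S_+$. This is the RUM model that ranks $z$ first and the other $n$ alternatives uniformly at random. In it, $q(l,U)$ is the probability that the set ranked above $l$ is exactly $U$. Thus $q(l,U)\ge1/n!$ at $\epsilon=0$.

**Choice of $\epsilon$.** Fix $S$ and let $F=\mathrm{Diag}(1-\mu(i,S))$. By (1), the vector $(G_{il})_{i\in N}$ equals $(\mathrm{Id}-QF)^{-1}(\rho_{il})_{i\in N}$. We extend this formula to complex $\epsilon$ with $|\epsilon|\le R:=u/(12\Lambda)$. Let $Q_0,F_0$ be the matrices at $\epsilon=0$, and use the maximum row sum norm.

We have $\|Q-Q_0\|\le2\Lambda|\epsilon|$, and $\lambda$ and every row of $\rho$ have absolute sum at most $2$. For $i\in S$, it follows that $|1-\mu(i,S)|\le e^{2|\epsilon|^2}-1\le|\epsilon|$. Hence $\|F\|\le1$ and
$$\|QF-Q_0F_0\|\le3\Lambda|\epsilon|\le u/4.$$
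Since $\|Q_0F_0\|\le1$ and $\|(Q_0F_0)^2\|\le1-u$, we have $\|(\mathrm{Id}-Q_0F_0)^{-1}\|\le2/u$. A Neumann series then gives $\|(\mathrm{Id}-QF)^{-1}\|\le4/u$.

Each $\pi(l,S)$ is therefore analytic on the disc and bounded there by $36/u$. Each $q(l,U)$ is analytic and bounded by $\Gamma:=36\cdot2^n/u$.

By Lemma 5.3 and the two cases above, each $q(l,U)$ that we examined has a first nonzero Taylor term $q_0\epsilon^p$, with $p\le n$ and $|q_0|\ge\delta:=(u/D)^n$. For $0<\epsilon\le R/2$, Cauchy's estimates give
$$|q(l,U)-q_0\epsilon^p|\le2\Gamma(\epsilon/R)^{p+1}.$$
So $q(l,U)$ has the sign of $q_0$ whenever $0<\epsilon\le\delta R^{n+1}/(4\Gamma)$. Choose a rational $\epsilon$ in this range that also satisfies $c(1+\epsilon+\epsilon^2)\le c_{k-1}$. This can be done with polynomially many bits, so the whole instance is computable in polynomial time.

By (6), $\kappa\le c_{k-1}\le\min\{\kappa_0,1\}$. Theorem 5.1 shows that the instance has no choice overload. By Lemma 2.1, it has dynamic preferences if and only if $H$ has an independent set of size $k$. $\square$

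## 9 Bibliography

[1] G. Berbeglia. Discrete choice models based on random walks. *Operations Research Letters*, 44(2), 2016.

[2] J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 64(4), 2016.

[3] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, Stanford University Press, 1960.

[4] A. Börsch-Supan. On the compatibility of nested logit models with utility maximization. *Journal of Econometrics*, 43(3), 1990.

[5] D. Caliari and H. Petri. The Luce model, regularity, and choice overload. arXiv:2502.21063, 2025.

[6] H. Chang, K. Saito, and M. Zhu. Alternative computational formulations for testing discrete-choice random utility models: half-space and network-flow formulations. arXiv:2611.19177, 2026.

[7] M. Dean, D. Ravindran, and J. Stoye. A better test of choice overload. arXiv:2212.03931, 2022.

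[8] J.-C. Falmagne. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 18(1), 1978.

[9] S. Fiorini. A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology*, 48(1), 2004.

[10] A. Galanis, L. A. Goldberg, and D. Štefankovič. Inapproximability of the independent set polynomial below the Shearer threshold. In *ICALP*, 2017.

[11] K. Goutam, V. Goyal, and A. Soret. A generalized Markov chain model to capture dynamic preferences and choice overload. arXiv:1911.06716, 2019.

[12] D. McFadden and M. K. Richter. Stochastic rationality and revealed stochastic preference. In *Preferences, Uncertainty, and Optimality*, Westview Press, 1990.

[13] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118, 2005.

[14] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5(3), 1985.
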